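\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{scheme}{Scheme}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dv}{div}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\LL}{\mathbf L^2(\Omega)}
\newcommand{\tl}{\widetilde\lambda}

\title{A short error analysis of shifted inverse multigrid methods\\
for the Maxwell eigenvalue problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of J.~Han's asymptotically optimal error estimates for two
edge element multigrid schemes, Rayleigh quotient iteration and inverse iteration
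with fixed shift. The setting is that of the original theorems: a nonzero Maxwell
eigenvalue of any multiplicity on a Lipschitz polyhedron, bounded and uniformly
positive Hermitian coefficients, shape-regular meshes, a sufficiently fine initial
mesh, and a limit on the refinement from one level to the next. Each iterate is
compared directly with the exact eigenspace. One identity, projected onto that
space and onto its orthogonal complement, controls the coarse eigenfunction and
every step of both schemes. The constants in the estimates are explicit and do not
depend on the number of levels.
\end{abstract}

\section{Introduction}

The resonant frequencies of an electromagnetic cavity are determined by the
Maxwell eigenvalue problem, and edge elements are the usual tool for computing
them (see, e.g., \cite{nedelec,hiptmair}). Gradients form an infinite-dimensional
subspace of the kernel of the curl operator. One must therefore either impose a
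divergence constraint or work with a solution operator that is not compact.

Two-grid methods, which go back to Xu and Zhou \cite{xu}, replace the eigenvalue
problem on a fine mesh by a linear system. Shifted versions were studied in
\cite{hu,yangbi} and carried over to the Maxwell problem in \cite{zhou}. For
multigrid versions see \cite{yang,chen}. Han \cite[Theorems 3.6 and 3.7]{han}
proved that Rayleigh quotient iteration and inverse iteration with fixed shift,
with one linear solve on each mesh, approximate a nonzero Maxwell eigenvalue and
its eigenspace to optimal order, uniformly in the number of meshes. We know of no
other proof of these two theorems. The later papers \cite{liang1,liang2} treat a
different iteration, of Jacobi--Davidson type.

The proof in \cite{han}, like the one in \cite{chen} for compact problems, passes
through the discrete eigenspace on every level. It uses three pairs of continuous
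and discrete solution operators. Mixed finite element theory and collective
compactness give norm convergence for one pair. The Babu\v ska--Osborn theory
\cite{babuska} then gives estimates for the discrete eigenspace and for the
neighbouring eigenvalues. These are transferred to another pair in order to check
the hypotheses of a lemma on inverse iteration from \cite{yang}. Finally, each
scheme has its own induction.

In this paper we prove the same theorems without this chain of results. We use one
solution operator, defined on all of $\mathbf H_0(\curl,\Omega)$, and write a step
of the iteration as the identity \eqref{identity}. Its component in the exact
eigenspace bounds the normalizing factor, and its other component bounds the
error. The coarse eigenfunction satisfies the same identity with zero source term,
and one induction covers both schemes. No eigenfunction on a fine mesh appears.
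Apart from textbook facts, we quote only the compact embedding for divergence-free
fields and the existence of bounded commuting projections. Neither involves the
coefficients or an eigenvalue problem. The schemes are unchanged, so we refer to
\cite{han} for numerical experiments.

The individual ideas are known. Splitting an iterate along an eigenspace and its
complement is standard for matrices; see \cite{berns} for inexact inverse
iteration. We treat the Galerkin error as the inexactness. With zero source term,
our argument is a residual and gap estimate of the kind found in
\cite{davis,saad}. The limit $\eta_h\to0$ in Lemma~\ref{lem:limits} is property P1
of Descloux, Nassif and Rappaz \cite{descloux}, whose role for edge elements was
studied in \cite{caorsi}. The use of commuting projections in its proof follows a
familiar pattern \cite{hiptmair,arnold,chaumont}. Our contribution is to combine
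these ideas into a direct analysis of the multigrid schemes.

Throughout, function spaces are complex and $(\cdot,\cdot)$ is the $L^2$ inner
product.

\section{Preliminaries}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polyhedron. We
study the problem
\[
\curl(\mu^{-1}\curl u)=\lambda\epsilon u,\quad \dv(\epsilon u)=0
\quad\text{in }\Omega,\qquad u_t=0\quad\text{on }\partial\Omega,
\]
where $u_t$ is the tangential trace. The coefficients $\mu^{-1}$ and $\epsilon$
are Hermitian matrices with entries in $L^\infty(\Omega)$, and
$\mu^{-1}\ge\gamma I$, $\epsilon\ge\beta I$ for some $\gamma,\beta>0$. For $d=2$,
$\curl u$ and $\mu$ are scalars.

\subsection{The weak form and the solution operator}

Put $\V=\mathbf H_0(\curl,\Omega)$, $\X=\{v\in\V:\dv(\epsilon v)=0\}$, and
\[
a(u,v)=(\mu^{-1}\curl u,\curl v),\qquad
A(u,v)=a(u,v)+\frac\gamma\beta(\epsilon u,v).
\]
Let $\|\cdot\|_a$, $\|\cdot\|_A$ and $\|\cdot\|_{0,\epsilon}$ be the (semi)norms
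induced by $a$, $A$ and $(\epsilon\,\cdot,\cdot)$. Replacing $\epsilon$ by
$(\gamma/\beta)\epsilon$ divides all eigenvalues, shifts and Rayleigh quotients by
$\gamma/\beta$. It does not change $A$, the eigenspaces, or the normalized
iterates of Section~3. \emph{We therefore assume $\beta=\gamma$.} Unless stated
otherwise, orthogonality, adjoints and operator norms $\|\cdot\|$ refer to the
Hilbert space $(\V,A)$.

The weak problem is to find $\lambda\in\mathbb R$ and $0\ne u\in\X$ with
\begin{equation}\label{weak}
a(u,v)=\lambda(\epsilon u,v)\qquad\forall v\in\X.
\end{equation}
Since $A(v,\nabla p)=(\epsilon v,\nabla p)$, the space $\X$ is the orthogonal
complement of the closed subspace $\nabla H_0^1(\Omega)$. Let $G$ be the
orthogonal projection onto $\nabla H_0^1(\Omega)$. The first result we quote is
the following (see \cite{picard} or \cite[Theorem 4.8]{bauer}).

\begin{itemize}
\item[(F1)] The space $\{y\in\V:\dv y=0\}$ is compactly embedded in $\LL$.
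\end{itemize}

It follows that $\X$ is compactly embedded in $\LL$. Indeed, for $x\in\X$ choose
$p\in H_0^1(\Omega)$ so that $y=x-\nabla p$ is divergence free. The map
$x\mapsto y$ is linear and bounded in $\V$, and
$\|x\|_{0,\epsilon}\le\|y\|_{0,\epsilon}$ because $(\epsilon x,\nabla p)=0$. Now
apply this inequality to differences of terms of a bounded sequence.

Define $T:\V\to\V$ by
\[
A(Tf,v)=(\epsilon f,v)\qquad\forall v\in\V.
\]
Then $T$ is self-adjoint, $0\le T\le I$, $TG=G$ and
$\|Tf\|_A\le\|f\|_{0,\epsilon}$. Hence
\[
S:=T-G=T(I-G)
\]
is compact and self-adjoint. It vanishes on $\nabla H_0^1(\Omega)$ and equals $T$
on $\X$. Its nonzero eigenvalues are $1/(1+\lambda_j)$, where
$0\le\lambda_1\le\lambda_2\le\cdots\to\infty$ are the eigenvalues of \eqref{weak},
repeated according to multiplicity.

From now on fix $\lambda=\lambda_k>0$, with eigenspace $M(\lambda)$, and write
$\tl=1+\lambda$. Let $P$ be the orthogonal projection onto $M(\lambda)$ and let
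$Q=I-P$. Both commute with $T$, and $TP=P/\tl$. The operator $I-\tl T$ multiplies
gradients by $-\lambda$ and the $j$th eigenfunction by
$(\lambda_j-\lambda)/(1+\lambda_j)$. Therefore
\begin{equation}\label{gap}
\|(I-\tl T)Qv\|_A\ge\rho\|Qv\|_A\quad\forall v\in\V,\qquad
\rho:=\min\Big\{1,\ \lambda,\
\inf_{\lambda_j\ne\lambda}\frac{|\lambda_j-\lambda|}{1+\lambda_j}\Big\}>0.
\end{equation}

\subsection{Edge element discretization}

Fix a shape-regular family of simplicial meshes of $\Omega$, labelled by the mesh
size $h$. Let $\V_h\subset\V$ be the N\'ed\'elec space of the first family
\cite{nedelec}, of any fixed order. Let $U_h\subset H_0^1(\Omega)$ be the matching
Lagrange space, so that $\nabla U_h\subset\V_h$, and let $\X_h$ be the orthogonal
complement of $\nabla U_h$ in $\V_h$.

The mixed discretization seeks $\lambda_h\in\mathbb R$, $0\ne u_h\in\V_h$ and
$p_h\in U_h$ with
\begin{equation}\label{mixed}
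a(u_h,v)+(\epsilon\nabla p_h,v)=\lambda_h(\epsilon u_h,v)\quad\forall v\in\V_h,
\qquad(\epsilon u_h,\nabla q)=0\quad\forall q\in U_h.
\end{equation}
The choice $v=\nabla p_h$ shows that $p_h=0$. Thus \eqref{mixed} is equivalent to
\eqref{weak} with $\X_h$ in place of $\X$. Its eigenvalues are denoted by
$\lambda_{1,h}\le\lambda_{2,h}\le\cdots$.

The second result we quote is from \cite{christiansen}; see also
\cite[Theorem 1.1]{licht}. Like (F1), it passes from real to complex fields by
taking real and imaginary parts.

\begin{itemize}
\item[(F2)] There are linear projections $\Pi_h$ of $\LL$ onto $\V_h$, bounded in
$\LL$ uniformly in $h$, which map $\nabla H_0^1(\Omega)$ into $\nabla U_h$.
\end{itemize}

Let $R_h$ be the orthogonal projection of $\V$ onto $\V_h$. Smooth fields with
compact support are dense in $\V$ and in $\LL$, and their edge interpolants
converge in $\V$. So $R_h\to I$ pointwise on $\V$ and $\Pi_h\to I$ pointwise on
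$\LL$ as $h\to0$. Both families are uniformly bounded, so both limits are uniform
on compact sets. Define
\begin{gather*}
\delta_h=\sup_{u\in M(\lambda),\ \|u\|_A=1}\ \inf_{v\in\V_h}\|u-v\|_A
=\|(I-R_h)P\|=\|P(I-R_h)\|,\\
\eta_h=\|(I-R_h)TR_h\|.
\end{gather*}
The first quantity is the $\delta_h(\lambda)$ of \cite{han}. We need only the
following limits, without any rate.

\begin{lemma}\label{lem:limits}
As $h\to0$, we have $\delta_h\to0$, $\eta_h\to0$ and $\lambda_{k,h}\to\lambda$.
\end{lemma}

\begin{proof}
Since $P$ and $S$ are compact, $\delta_h\to0$ and
$\|(I-R_h)S\|=\|S(I-R_h)\|\to0$.

Let $G_h$ be the orthogonal projection onto $\nabla U_h$, and put
$D_h=(G-G_h)R_h$. Take $w\in\V_h$ with $\|w\|_A\le1$, and write $w=x+Gw$ with $x$
in the unit ball of $\X$. From $\Pi_hw=w$ we get $Gw-\Pi_hGw=\Pi_hx-x$. Now
$\Pi_hGw$ lies in $\nabla U_h$, and $G_hw=G_hGw$ is the element of $\nabla U_h$
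nearest to $Gw$. The norms $\|\cdot\|_A$ and $\|\cdot\|_{0,\epsilon}$ agree on
gradients, so
\[
\|(G-G_h)w\|_A\le\|Gw-\Pi_hGw\|_{0,\epsilon}=\|\Pi_hx-x\|_{0,\epsilon}.
\]
The unit ball of $\X$ is relatively compact in $\LL$. Hence $\|D_h\|\to0$.

Since $TR_h=SR_h+G_h+D_h$, it follows that
$\eta_h\le\|(I-R_h)S\|+\|D_h\|\to0$, and that
\[
S_h:=R_hTR_h-G_h=R_hSR_h+R_hD_h\to S\quad\text{in norm}.
\]
The operator $S_h$ is self-adjoint and vanishes on $\nabla U_h$ and on
$\V_h^\perp$. It satisfies $A(S_hu,v)=(\epsilon u,v)$ for $u,v\in\X_h$, so its
nonzero eigenvalues are the numbers $1/(1+\lambda_{j,h})$. By the min--max
principle, the $k$th largest eigenvalues of $S_h$ and $S$ differ by at most
$\|S_h-S\|$. Thus $\lambda_{k,h}\to\lambda$.
\end{proof}

\begin{remark}
(F2) serves only to show that $\|D_h\|\to0$. One may use instead the discrete
compactness property \cite[Theorem 4.9]{hiptmair}, which is the input of
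\cite{han}. It says that any sequence of unit vectors $w_h\in\X_h$, $h\to0$, has a
subsequence with a limit $w$ in $\LL$. By density, $(\epsilon w,\nabla p)=0$ for
all $p\in H_0^1(\Omega)$. So
$\|Gw_h\|_A^2=(\epsilon(w_h-w),Gw_h)\to0$ along the subsequence. This suffices,
because $D_h=G$ on $\X_h$ and $D_h=0$ on $\X_h^\perp$.
\end{remark}

\section{Multigrid schemes and their error estimates}

\subsection{Multigrid schemes}

Choose meshes of the family with sizes $h_0=H$ and $h_i\le H$ for $1\le i\le l$.
They need not be nested. The following are Schemes 3.1 and 3.2 of \cite{han},
which originate in \cite{yangbi,yang}.

\begin{scheme}[Rayleigh quotient iteration]\label{sch:rq}
Let $m(i)=i-1$.

\noindent\textbf{Step 1.} Solve \eqref{mixed} on the coarse mesh. Put
$\lambda^{h_0}=\lambda_{k,H}$, and let $u^{h_0}$ be any corresponding
eigenfunction with $\|u^{h_0}\|_a=1$. Then perform Steps 2 and 3 for
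$i=1,\dots,l$.

\noindent\textbf{Step 2.} Find $u'\in\V_{h_i}$ with
\begin{equation}\label{solve}
a(u',v)-\lambda^{h_{m(i)}}(\epsilon u',v)=(\epsilon u^{h_{i-1}},v)
\qquad\forall v\in\V_{h_i}.
\end{equation}

\noindent\textbf{Step 3.} Put $u^{h_i}=u'/\|u'\|_a$ and
$\lambda^{h_i}=a(u^{h_i},u^{h_i})/(\epsilon u^{h_i},u^{h_i})$.
\end{scheme}

\begin{scheme}[Inverse iteration with fixed shift]\label{sch:fixed}
Given an integer $i_0\ge0$, perform the same steps with $m(i)=\min\{i-1,i_0\}$.
\end{scheme}

The analysis in \cite{han} presupposes that \eqref{solve} is nonsingular. We do
not need this. If it is singular, $u'$ may be any solution, or any nonzero solution
of the homogeneous equation. As in \cite{han}, the error is measured for
\[
\widehat u^{h_i}=u^{h_i}/\|u^{h_i}\|_A .
\]

\subsection{Error analysis}

Note that $\|Qw\|_A$ is the distance from $w$ to $M(\lambda)$. We begin with the
usual quadratic bound for the Rayleigh quotient (cf.\ \cite{babuska}).

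\begin{lemma}\label{lem:rq}
If $w\in\V$, $\|w\|_A=1$ and $\|Qw\|_A\le1/2$, then $\|w\|_a>0$ and
\[
\Big|\frac{a(w,w)}{(\epsilon w,w)}-\lambda\Big|\le2\tl^2\|Qw\|_A^2 .
\]
\end{lemma}

\begin{proof}
Since $(I-\tl T)P=0$ and $\|I-\tl T\|\le\tl$,
\[
|a(w,w)-\lambda(\epsilon w,w)|=|A((I-\tl T)Qw,Qw)|\le\tl\|Qw\|_A^2 .
\]
Moreover, $(\epsilon w,w)=A(Tw,w)\ge\|Pw\|_A^2/\tl\ge3/(4\tl)$, and
$a(w,w)=A((I-T)w,w)\ge\lambda\|Pw\|_A^2/\tl>0$.
\end{proof}

The next theorem is the heart of the proof. Put
\[
\theta=\frac{\rho}{6\tl}\le\frac16 .
\]

\begin{theorem}\label{thm:step}
Let $\sigma\in\mathbb R$, and suppose that $|\sigma-\lambda|$, $\delta_h$ and
$\eta_h$ are at most $\theta$. Let $f\in\V$ satisfy $\|f\|_A=1$ and
$\|Qf\|_A\le1/2$. Then $R_hTf\ne0$. If, in addition, $w\in\V_h$, $\|w\|_A=1$ and
\begin{equation}\label{step}
a(w,v)-\sigma(\epsilon w,v)=\tau(\epsilon f,v)\qquad\forall v\in\V_h
\end{equation}
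for some $\tau\in\mathbb C$, possibly zero, then
\begin{equation}\label{onestep}
\|Qw\|_A\le\frac1\rho\Big(4|\sigma-\lambda|\,\|Qf\|_A+14\tl^2\delta_h\Big).
\end{equation}
\end{theorem}

\begin{proof}
We have $PR_hTf=Pf/\tl-P(I-R_h)Tf$ and $\|Pf\|_A\ge\sqrt3/2$. Hence
\begin{equation}\label{lower}
\|PR_hTf\|_A\ge\frac{\sqrt3}{2\tl}-\delta_h\ge\frac1{2\tl},
\end{equation}
which gives the first assertion. Put $s=1+\sigma$, so that $0<s\le2\tl$. Equation
\eqref{step} says that $w=R_hT(sw+\tau f)$, that is,
\begin{equation}\label{identity}
(I-sT)w=\tau R_hTf-s(I-R_h)Tw .
\end{equation}

\emph{Apply $P$ to \eqref{identity}.} The left side becomes
$(\lambda-\sigma)Pw/\tl$, and $\|P(I-R_h)Tw\|_A\le\delta_h$. By \eqref{lower},
\begin{equation}\label{tau}
|\tau|\le2|\sigma-\lambda|+4\tl^2\delta_h .
\end{equation}

\emph{Apply $Q$ to \eqref{identity}.} By \eqref{gap}, the left side has norm at
least $(\rho-\theta)\|Qw\|_A$. For the right side, $QP=0$ and $w=R_hw$ give
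\[
QR_hTf=QR_hTQf-Q(I-R_h)Pf/\tl,\qquad w=R_hQw+Pw-(I-R_h)Pw .
\]
We apply $(I-R_h)T$ to the second equality, use $TP=P/\tl$, and obtain
\[
\|QR_hTf\|_A\le\|Qf\|_A+\delta_h,\qquad
\|(I-R_h)Tw\|_A\le\eta_h\|Qw\|_A+2\delta_h .
\]
Since $\theta+s\eta_h\le3\tl\theta=\rho/2$, it follows that
\[
\frac\rho2\|Qw\|_A\le|\tau|\big(\|Qf\|_A+\delta_h\big)+4\tl\delta_h .
\]
Insert \eqref{tau}, and use $|\sigma-\lambda|\le1/6$, $\|Qf\|_A+\delta_h\le2/3$
and $\tl\ge1$. The right side is then at most
\[
2|\sigma-\lambda|\,\|Qf\|_A+\Big(\frac13+\frac83+4\Big)\tl^2\delta_h,
\]
which proves \eqref{onestep}.
\end{proof}

Fix $\alpha\in(0,2)$ and $\beta_0\in(0,1)$. Each of the following conditions
limits the refinement at level $i$.

\begin{condition}\label{c1}
$\delta_{h_i}\ge\delta_{h_{i-1}}^{\,3-\alpha}$.
\end{condition}

\begin{condition}\label{c2}
$\delta_{h_i}\ge\beta_0\,\delta_{h_{i-1}}$.
\end{condition}

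The corresponding assumptions in \cite[Conditions 3.2 and 3.3]{han} are
$\delta_{h_i}=\delta_{h_{i-1}}^{t_i}$ with $1<t_i\le3-\alpha$, and
$\delta_{h_i}=\beta_i\delta_{h_{i-1}}$ with $\beta_0\le\beta_i<1$, each together
with $\delta_{h_i}\to0$. They imply ours, because $\delta_h\le1$. Thus cases (i)
and (ii) below contain Theorems 3.6 and 3.7 of \cite{han}, respectively.

\begin{theorem}\label{thm:main}
In the setting of Section~2, let $\lambda=\lambda_k>0$ have any multiplicity, and
put $C_0=15\tl^2/\rho$. There is $H_0>0$, independent of $l$, of $i_0$ and of the
meshes chosen from the family, with the following property. Suppose that
$h_i\le H\le H_0$ for all $i$, and that either
\begin{itemize}
\item[(i)] Scheme~\ref{sch:rq} is used and Condition~\ref{c1} holds for
$1\le i\le l$, or
\item[(ii)] Scheme~\ref{sch:fixed} is used, Condition~\ref{c1} holds at the levels
$1\le i\le i_0$, and Condition~\ref{c2} holds at the levels $i>i_0$.
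\end{itemize}
Then every step can be carried out, and there is $u\in M(\lambda)$ such that
\begin{equation}\label{main}
\|\widehat u^{h_l}-u\|_A\le C_0\,\delta_{h_l},\qquad
|\lambda^{h_l}-\lambda|\le2\tl^2C_0^2\,\delta_{h_l}^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limits} we can choose $H_0$ so that every mesh with $h\le H_0$
satisfies
\begin{equation}\label{small}
\max\big\{\eta_h,\ |\lambda_{k,h}-\lambda|,\ \tl C_0\delta_h\big\}\le\theta,
\qquad
8C_0^3\max\big\{\delta_h^\alpha,\ \delta_h^2/\beta_0\big\}\le1 .
\end{equation}
At each level $i\ge1$, either $m(i)=i-1$ and Condition~\ref{c1} holds, or
Condition~\ref{c2} holds. In both cases the second inequality in \eqref{small}
gives
\begin{equation}\label{mesh}
8C_0^3\,\delta_{h_{m(i)}}^2\,\delta_{h_{i-1}}\le\delta_{h_i}.
\end{equation}

We show by induction on $i$ that
\begin{equation}\label{ind}
\|Q\widehat u^{h_i}\|_A\le C_0\delta_{h_i},\qquad
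|\lambda^{h_i}-\lambda|\le2\tl^2C_0^2\delta_{h_i}^2 .
\end{equation}
By \eqref{small}, both right sides are at most $\theta$. It is enough to prove the
first inequality for the vector $w$ computed at level $i$, scaled so that
$\|w\|_A=1$. Lemma~\ref{lem:rq} then shows that $u^{h_i}=w/\|w\|_a$ is defined, so
that $\widehat u^{h_i}=w$, and it gives the second inequality.

For $i=0$, the multiplier in \eqref{mixed} vanishes. So $\lambda_{k,H}$ is the
Rayleigh quotient of $w$, and \eqref{step} holds with $\sigma=\lambda_{k,H}$,
$\tau=0$ and any unit vector $f\in M(\lambda)$. Theorem~\ref{thm:step} gives
$\|Qw\|_A\le C_0\delta_H$.

Let $i\ge1$, and assume \eqref{ind} at all earlier levels. Then
Theorem~\ref{thm:step} applies with $h=h_i$, $\sigma=\lambda^{h_{m(i)}}$ and
$f=\widehat u^{h_{i-1}}$. Since $R_hTf\ne0$, the right side of \eqref{solve} is a
nonzero functional on $\V_{h_i}$. Hence $u'\ne0$, and $w=u'/\|u'\|_A$ satisfies
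\eqref{step} for some $\tau$. By \eqref{onestep} and \eqref{mesh},
\[
\|Qw\|_A\le\frac{\tl^2}{\rho}
\Big(8C_0^3\,\delta_{h_{m(i)}}^2\,\delta_{h_{i-1}}+14\,\delta_{h_i}\Big)
\le C_0\delta_{h_i}.
\]
This completes the induction. Taking $u=P\widehat u^{h_l}$ gives \eqref{main}.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{lem:rq} shows that
$\|\widehat u^{h_l}\|_a^2\ge3\lambda/(4\tl)$. So the output $u^{h_l}$ itself lies
within $(4\tl/(3\lambda))^{1/2}C_0\delta_{h_l}$ of $M(\lambda)$ in the norm
$\|\cdot\|_A$. If $\beta\ne\gamma$, the constants are those of the rescaled problem
of Section~2.1, and the eigenvalue bound in \eqref{main} is multiplied by
$\gamma/\beta$.
\end{remark}

\end{document}
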